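# Two-cycles in diluted Hebbian networks: an exact comparison with sequential updating in reversible macrostates, and a cycling phase in an inhomogeneous network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous and sequential updating are compared rigorously for multi-state Ising neural networks with connectivity $c\in[0,1]$, self-coupling and one condensed pattern. No replica symmetry is assumed. The comparison is made in reversible macrostates, where as many neurons pass from a state $s$ to a state $t$ as from $t$ to $s$. For $c=0$ the synchronous free energy equals that of two sequential copies joined by the self-coupling. For every $c>0$ it is at least as large, and strictly larger once a finite fraction of the neurons oscillates. This gap survives at zero temperature. Hence, for non-negative self-coupling, the reversible zero-temperature retrieval landscapes of the two rules agree at every dilution, up to a shift of the gain. Reversibility can fail when dilution and gain vary between neurons. An extremely diluted three-state network with three groups of neurons is constructed whose equilibrium retrieves a sparse pattern while its activity oscillates with period two.

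## 1. Introduction

A symmetric network whose neurons are all updated at once can settle into a cycle of period two [2]. Whether this changes its equilibrium physics has been examined for the Hopfield model [3] and for several multi-state models [4]. Bollé, Erichsen and Verbeiren [1] treated the three-state Ising network at arbitrary connectivity $c$. Without self-coupling, they found that the synchronous and sequential phase diagrams coincide at $c=0$ and differ for $c>0$, while the zero-temperature information contents nearly agree. Their calculation assumes replica symmetry. It also excludes cycles by an ansatz, imposed both on the macroscopic order parameters and on the overlaps between replicas.

Rigorous free energy formulas have recently been obtained for non-convex Gaussian vector spin glasses [5] and for the sequential Hopfield model [6]. Balanced multi-species models with centered Ising spins have been reduced to a single species [7]. These works do not compare the two updating rules. Moreover, for $c>0$ the synchronous Hamiltonian is the *difference* of two Hebbian terms, so the usual reduction to a real Gaussian spin glass is not available.

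Here we keep only a macroscopic symmetry between consecutive configurations, which we call reversibility. For binary neurons and a binary pattern it says only that the two configurations have the same overlap with the pattern. A finite fraction of the neurons may still oscillate.

Under this condition we compare the two free energies at every loading, temperature, gain, dilution and self-coupling (Theorem 1). They agree for $c=0$, which follows rather quickly from the methods of [5] and [10]. The main part of the theorem is that for $c>0$ the Hebb rule itself penalizes oscillating neurons by an extensive amount. At zero temperature and non-negative self-coupling this justifies the neglect of reversible cycles.

Next, we show that macroscopic cycles cannot be neglected in general. For three-state neurons with group-dependent dilution and gain they can dominate the retrieval phase (Theorem 2).

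Section 2 defines the model. Section 3 proves the comparison, and Section 4 draws its consequences for retrieval. Section 5 constructs the cycling phase, and Section 6 concludes. The Appendix derives the Gaussian form of the couplings for $c>0$.

## 2. The network and its macrostates

The $N$ neurons take values in a finite symmetric set $\mathcal S\subset[-1,1]$, for instance $\{-1,0,1\}$. There are patterns $\xi^0,\dots,\xi^p$, with $p=\lfloor\alpha cN\rfloor$ and $\alpha>0$. Their entries are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. The couplings of [1] are
$$J^c_{ij}=\frac{c_{ij}}{caN}\sum_\mu\xi_i^\mu\xi_j^\mu\qquad(i\ne j),\tag{1}$$
with independent Bernoulli variables $c_{ij}=c_{ji}$ of mean $c$. We fix the condensed pattern $\xi=\xi^0$. After a change of signs, $\xi_i\in\{0,1\}$.

We work with the Gaussian form of (1),
$$J=\frac{\xi\xi^T}{aN}+K,\qquad K=\frac{\Xi^T\Xi-pI}{N}+\sqrt{\alpha(1-c)}\,G.\tag{2}$$
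Here $\Xi$ is a $p\times N$ standard Gaussian matrix. The symmetric matrix $G$ is independent of it and has independent centered Gaussian entries of variance $(1+\delta_{ij})/N$ for $i\le j$. Treating dilution as Gaussian noise goes back to Sompolinsky [11]. For $0<c\le1$ the Appendix proves that (1) and (2) give the same free energies when no other pattern condenses. For $c=0$ we take (2) as the definition of the extremely diluted network.

An updated neuron takes the value $s$ with probability proportional to $\exp\beta(h_is-bs^2)$, where $b$ is the gain. For synchronous updating $h=(J+\alpha J_0I)\sigma$, where $J_0$ is the self-coupling. In the stationary state, two consecutive configurations then have the Gibbs law of
$$H_{\rm syn}(\sigma,\tau)=-\sigma^TJ\tau-\alpha J_0\,\sigma\cdot\tau+b(|\sigma|^2+|\tau|^2).$$
Sequential updating corresponds to $H_{\rm seq}(\sigma)=-\frac12\sigma^TJ\sigma+b|\sigma|^2$, the diagonal of $J$ being negligible. We compare $H_{\rm syn}$ with
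$$H_{\rm pair}(\sigma,\tau)=H_{\rm seq}(\sigma)+H_{\rm seq}(\tau)-\alpha J_0\,\sigma\cdot\tau .$$

The *macrostate* $\nu$ of a pair $(\sigma,\tau)$ is the list of counts
$$\nu(x,s,t)=\#\{i:\ \xi_i=x,\ \sigma_i=s,\ \tau_i=t\}.$$
It is *reversible* if $\nu(x,s,t)=\nu(x,t,s)$ for all $x,s,t$. Let $\Sigma=\Sigma(\nu)$ be the set of pairs with macrostate $\nu$, and let $d(\nu)$ be the fraction of sites with $\sigma_i\ne\tau_i$. We define
$$f_{\rm syn}(\nu)=-\frac1{\beta N}\,\mathbb E\log\sum_{\Sigma(\nu)}e^{-\beta H_{\rm syn}},$$
and likewise $f_{\rm pair}(\nu)$. For $\beta=\infty$ these are the expected minimal energies per neuron.

Put $u=(\sigma+\tau)/2$ and $v=(\sigma-\tau)/2$, so that $v$ is the oscillating part. Define
$$\Phi(A,B)=\frac1{\beta N}\,\mathbb E\log\sum_{\Sigma}\exp\beta\,(u^TAu+v^TBv).$$
In a reversible macrostate $\xi\cdot v=0$ and $u\cdot v=0$. All terms not involving $K$ are constant on $\Sigma$ and are the same for both Hamiltonians. Therefore
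$$f_{\rm syn}(\nu)-f_{\rm pair}(\nu)=\Phi(K,K)-\Phi(K,-K).\tag{3}$$

The following standard facts are used throughout. Outside an exponentially unlikely event, $\|\Xi\|/\sqrt N$ and $\|G\|$ are bounded. The logarithms of our partition functions are then $O(\sqrt N)$-Lipschitz in the underlying standard Gaussian variables. Their variances are $O(N)$, and deviations of size $\epsilon N$ from the mean are exponentially unlikely.

## 3. Comparison of the free energies

**Theorem 1.** *Let $\alpha>0$, $b,J_0\in\mathbb R$ and $0<\beta\le\infty$. Let $\nu_N$ be any sequence of reversible macrostates of the network* (2).

*(a) If $c=0$, then $f_{\rm syn}(\nu_N)-f_{\rm pair}(\nu_N)\to0$.*

*(b) If $0<c\le1$, then $\liminf\,[f_{\rm syn}(\nu_N)-f_{\rm pair}(\nu_N)]\ge0$. If moreover $d(\nu_N)\ge d>0$ and $\beta\ge\beta_0>0$, this lower limit is at least a constant $\eta>0$ depending only on $\mathcal S,\alpha,c,d,\beta_0$.*

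It suffices to treat $\beta<\infty$, since each free energy differs from its zero-temperature value by at most $2\beta^{-1}\log|\mathcal S|$.

Let $K'$ be an independent copy of $K$, built from $\Xi'$ and $G'$. We change the matrix acting on $v$ in three stages: from $-K$ to $-K'$, then to $K'$, and finally to $K$.

### 3.1. Concavity in the covariance

Let $\Omega$ be a compact metric space with a probability measure $\mu$. Let $X$ be a centered Gaussian process on $\Omega$ with continuous paths and covariance $\Gamma$. Set
$$V(\Gamma,\mu)=\inf_y\Big\{\mathbb E\log\int e^{X+y}\,d\mu-\int y\,d\mu\Big\},$$
where $y$ ranges over bounded measurable functions. The expression in braces is convex in $y$. It is stationary when the disorder-averaged Gibbs measure equals $\mu$. This has two consequences.

- Let $\Omega$ be finite, and let $\mu$ be the averaged Gibbs measure for the weights $\lambda_se^{X_s}$, with $\lambda_s>0$. For any other process $X'$, with covariance $\Gamma'$,
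$$\mathbb E\log\sum\lambda_se^{X'_s}-\mathbb E\log\sum\lambda_se^{X_s}\ \ge\ V(\Gamma',\mu)-V(\Gamma,\mu).\tag{4}$$
- If a compact group acts transitively on $\Omega$ and preserves $\mu$ and $\Gamma$, then $V(\Gamma,\mu)=\mathbb E\log\int e^Xd\mu$.

**Lemma 1.** *$V(\Gamma,\mu)$ is concave in $\Gamma$.*

The finite transitive case is Proposition 5.5 of [5], derived there from the matrix Brascamp–Lieb inequality of Cordero-Erausquin [8]. We need a prescribed marginal in place of transitivity. The argument is essentially theirs.

*Proof.* Approximating $X$ by processes that are constant on the cells of a fine partition, we may take $\Omega$ finite and $\mu>0$. By Jensen's inequality, $y$ can then be taken constant on the cells as well. By continuity we may take $\Gamma$ positive definite.

Write $X=\Gamma^{1/2}z=\sum_kz_ke_k$, with $z$ standard Gaussian. Use the Gibbs measure at the minimizing $y$, which is unique modulo constants. For functions $f,g$ of $z$ with values in $\mathbb R^\Omega/\mathbb R\mathbf 1$, put
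$$(f,g)=\mathbb E\,{\rm Cov}(f,g),\qquad \mathcal D(f)=\sum_k\|\partial_kf\|^2,$$
where Cov is the Gibbs covariance.

Let $A$ be a symmetric matrix and $\varphi(x)=\log\sum_s\mu_se^{x_s+y_s}$. Differentiating the minimum twice gives
$$\frac{d^2}{dt^2}\Big|_{t=0}V(\Gamma+tA,\mu)=\min_{w\in\mathbb R^\Omega}\mathbb E\Big[\big(\tfrac12A:\nabla^2+w\cdot\nabla\big)^2\varphi(X)\Big].$$
By Gaussian integration by parts, this equals
$$\tfrac14\Big[\min_w\|f+2w\|^2-\mathcal D(f)\Big],\qquad f(z)=A\Gamma^{-1/2}z.$$
It therefore suffices to prove $\|f\|^2\le\mathcal D(f)$ for smooth $f$ orthogonal to the functions independent of $z$.

The adjoint of $\partial_k$ is $\partial_k^*g=z_kg-\partial_kg-\bar e_k\bar g$, where bars denote Gibbs centering. Hence
$$[\partial_l,\partial_k^*]g=\delta_{kl}\,g+{\rm Cov}(e_k,e_l)\,g+{\rm Cov}(e_l,g)\,e_k .$$
Let $\mathcal L=\sum_k\partial_k^*\partial_k$. For smooth compactly supported $g$, with $g_k=\partial_kg$, we obtain
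$$\|\mathcal Lg\|^2=\sum_{k,l}\|\partial_lg_k\|^2+\mathcal D(g)+\tfrac12\mathbb E\Big\langle\Big(\sum_k\bar e_k(s)\bar g_k(s')+\bar e_k(s')\bar g_k(s)\Big)^2\Big\rangle\ \ge\ \mathcal D(g),$$
where $s,s'$ are two replicas. Thus $(f,\mathcal Lg)\le\mathcal D(f)^{1/2}\|\mathcal Lg\|$.

It remains to see that the functions $\mathcal Lg$ are dense in the orthogonal complement of the $z$-independent functions. If $h$ is orthogonal to all of them, elliptic regularity shows that $h$ is smooth and $\mathcal Lh=0$. For cutoff functions $\theta\uparrow1$ with $\sup|\nabla\theta|\to0$ we get
$$\mathcal D(\theta h)=\mathbb E\big[|\nabla\theta|^2\,{\rm Var}\,h\big]\to0.$$
So $h$ does not depend on $z$. ∎

### 3.2. Decoupling the oscillating part

**Lemma 2.** $\Phi(K,-K)\le\Phi(K,-K')+o(1)$.

The Hamiltonian is quadratic in $\Xi$, but it is almost linear in the columns belonging to a small block of neurons. This allows us to use Lemma 1 one block at a time.

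*Proof.* Fix an integer $L$ and a pair in $\Sigma$. By reversibility, its sites with $v_i\ne0$ can be matched in couples with equal $(\xi_i,u_i)$ and opposite $v_i$. Distribute these couples and the remaining sites over $L$ blocks. Give each block a fraction $1/L$ of the sites of each kind $(\xi_i,\sigma_i,\tau_i)$, up to $O(1)$ sites. Every block then has a reversible macrostate.

Let $\Sigma'\subset\Sigma$ consist of the pairs with these block macrostates. By Stirling's formula, $|\Sigma'|\ge N^{-C}|\Sigma|$. By permutation invariance the averaged Gibbs measure is uniform on $\Sigma$, so $\mathbb E[Z_{\Sigma'}/Z_\Sigma]\ge N^{-C}$. By concentration, restricting to $\Sigma'$ therefore changes $\Phi$ by $o(1)$.

Next, delete the diagonal blocks of $K$ and $K'$. Their operator norm is $O(L^{-1/2})$, so $\Phi$ changes by $O(L^{-1/2})$.

Now visit the blocks in turn. At block $B$, modify the matrix acting on $v$ by replacing every entry of $\Xi$ or $G$ that has a site index in $B$ with its primed copy. We claim that this does not decrease $\mathbb E\log Z$.

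Condition on all Gaussian variables with no site index in $B$. Write a configuration as $(\omega,s)$, where $\omega$ is the part outside $B$ and $s$ the part inside. The exponent has the form
$$\log\lambda(\omega)+X^u(\omega,s)+X^v(\omega,s).$$
The processes $X^u,X^v$ are jointly centered Gaussian. The first does not involve $v_B$, and the second is linear in $v_B$. The replacement makes them independent and keeps their separate laws.

Let $\mu$ be the conditionally averaged Gibbs measure before the replacement. The permutations of $B$ that preserve $\xi$ leave the conditional law invariant and act transitively on $s$. Hence $\mu(\omega,s)$ does not depend on $s$.

Since the block macrostate is reversible, $v_B\mapsto-v_B$ is a bijection of $\Sigma'$. It preserves $\mu$ and turns $X^u+X^v$ into $X^u-X^v$. These two processes thus have the same value of $V(\cdot,\mu)$. The mean of their covariances is the covariance after the replacement. Lemma 1 and (4) prove the claim.

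After the last block, $v$ sees only $K'$. Restore the diagonal blocks and the set $\Sigma$, and let $N\to\infty$ and then $L\to\infty$. ∎

### 3.3. Reversing the sign of the Hebb rule

**Lemma 3.** *Let $c>0$, $0\le\delta\le1$ and $\kappa=\sqrt{1-c\delta}$. Then*
$$\Phi(K,-K')\le\Phi(K,\kappa K')+\alpha c\,\delta^2+o(1).$$

*Proof.* Write $Q_{12}=v^1\cdot v^2/N$. The number $q=|v|^2/N\le1$ is constant on $\Sigma$. In law,
$$v^TK'v=\sum_{\mu=1}^pW_\mu(v),\qquad W_\mu=g_\mu^2-q+\sqrt A\,Y_\mu .$$
Here $g_\mu$ and $Y_\mu$ are independent Gaussian processes with covariances $Q_{12}$ and $2Q_{12}^2$, and $A=\alpha(1-c)N/p\to(1-c)/c$.

Add the standard perturbation $N^{1/3}\sum_j2^{-j}x_jh_j(v)$ to the exponent, where $h_j$ has covariance $Q_{12}^j$ and the $x_j$ are uniform on $[1,2]$. This changes $\Phi$ by $o(1)$. Replace $-W_\mu$ by $\kappa W_\mu$ one term at a time. Step $\mu$ lowers $\mathbb E\log Z$ by
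$$\Delta=\mathbb E\log\langle e^{-\beta W}\rangle-\mathbb E\log\langle e^{\kappa\beta W}\rangle ,$$
where the Gibbs measure omits term $\mu$ and is independent of $W$.

By Jensen's inequality, $\Delta$ is bounded above. The Ghirlanda–Guerra identities for $Q$ hold asymptotically on average over $x$, uniformly in $\mu$ [9, Theorem 3.2]. It is therefore enough to prove $\limsup\Delta\le\beta\delta^2$ along any sequence on which the overlap array converges in law and the limit satisfies these identities.

Replace $g^2$ by $\min(g^2,M)$ in both terms. This increases $\Delta$ and makes it a continuous function of the law of the overlap array, as in [9, Theorem 1.3]. An array satisfying the identities is non-negative and is a limit in law of overlap arrays of finite Ruelle cascades [9, Chapter 2]. So it suffices to bound the truncated $\Delta$ uniformly over cascades.

Let $\zeta$ be the distribution function of the cascade overlap on $[0,q]$. The contributions of $g$ and $Y$ add, and
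$$\mathbb E\log\langle e^{\theta Y}\rangle=2\theta^2\int_0^qt\zeta(t)\,dt,\qquad \mathbb E\log\langle e^{U(g)}\rangle=\varphi(0,0).$$
Here $\varphi$ solves $\varphi_t+\frac12(\varphi_{xx}+\zeta\varphi_x^2)=0$ with $\varphi(q,\cdot)=U$. Put $\chi(t)=2\beta\int_t^q\zeta$, so that $\int_0^q\chi=2\beta\int_0^qt\zeta$.

For $U=-\beta x^2$ the solution is quadratic in $x$, with leading coefficient $-\beta/(1+\chi(t))$. This gives
$$\mathbb E\log\langle e^{-\beta(g^2-q)}\rangle=\beta\int_0^q\frac{\chi}{1+\chi}\,dt.$$
Truncation raises this by at most $\beta\,\mathbb E(g^2-M)_+$. To see this, use Jensen's inequality and note that the tilt $e^{-\beta\min(g^2,M)}$ cannot increase the weight of a state with $g^2>M$.

For the other term we use the control bound [12], which follows from Itô's formula:
$$\varphi(0,0)\ge\mathbb E\Big[U\Big(B_q+\int_0^q\zeta r_t\,dt\Big)-\frac12\int_0^q\zeta r_t^2\,dt\Big].$$
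Here $B$ is a Brownian motion and $r$ is adapted and square integrable. The choice $r_t=2\kappa\beta B_t$ gives
$$\mathbb E\log\langle e^{\kappa\beta(\min(g^2,M)-q)}\rangle\ge\kappa^2\beta\int_0^q\chi\,dt-o_M(1).$$
The error is uniform in $\zeta$, because the argument of $U$ is Gaussian with bounded variance.

In the limit $\kappa^2(1+A)=1+A-\delta$. Up to $o_M(1)$ we obtain
$$\Delta\le\beta\int_0^q\Big[\frac\chi{1+\chi}+A\chi-\kappa^2(1+A)\chi\Big]dt=\beta\int_0^q\Big[\delta\chi-\frac{\chi^2}{1+\chi}\Big]dt.$$
The last integrand is at most $(1-\sqrt{1-\delta})^2\le\delta^2$. Let $M\to\infty$. ∎

### 3.4. Recoupling

**Lemma 4.** *$\Phi(K,K')\le\Phi(K,K)+o(1)$. If $c=0$, then $\Phi(K,-K)=\Phi(K,K)+o(1)$.*

We use Panchenko's synchronization theorem [10, Section 5]. Let $R_{ll'}$ be the $2\times2$ matrix of overlaps between $(u^l,v^l)$ and $(u^{l'},v^{l'})$. Enumerate as $C_j$ the kernels
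$$\prod_{i\le m}\big(\lambda_i^TR^{\circ k}\lambda_i\big)^{n_i},$$
where $k,m,n_i\ge1$, the vectors $\lambda_i\in[-1,1]^2$ are rational, and $\circ$ denotes the entrywise power. Suppose that a limiting overlap array has constant diagonal blocks and satisfies
$$\mathbb E\,FC_j(R_{1,n+1})=\frac1n\,\mathbb EF\;\mathbb EC_j(R_{12})+\frac1n\sum_{l=2}^n\mathbb E\,FC_j(R_{1l})\tag{5}$$
for all $j,n$ and all bounded functions $F$ of the overlaps of $n$ replicas. The theorem states that $R_{12}$ is then almost surely a deterministic function of ${\rm tr}\,R_{12}$.

*Proof. Step 1: linearization.* For $|\rho|\le1$ put $\Xi_\rho=\rho\Xi+\sqrt{1-\rho^2}\,\Xi'$, and define $G_\rho$ in the same way. Let $Z_\rho$ be the partition function in which $u$ sees $K$ and $v$ sees the matrix built from $\Xi_\rho,G_\rho$. Up to a factor independent of $\rho$, we have $Z_\rho=\sum_\Sigma\mathbb E_{x,y}e^{X_\rho}$, where $x,y$ are standard Gaussian in $\mathbb R^p$ and
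$$X_\rho=\sqrt{2\beta/N}\,(x^T\Xi u+y^T\Xi_\rho v)+\beta\sqrt{\alpha(1-c)}\,(u^TGu+v^TG_\rho v).$$

Let $Z_\rho^\perp$ be obtained by projecting $y$ orthogonally to $\hat x=x/|x|$. After integration over $y$, this multiplies the weights by $\exp[-\beta(\hat x\cdot\Xi_\rho v)^2/N]$. Hence $Z_1^\perp\le Z_1$. For $\rho=0$, Jensen's inequality and the rotation invariance of $\Xi'$ give
$$\mathbb E\log(Z_0/Z_0^\perp)\le\frac{\beta}{Np}\,\mathbb E\langle|\Xi'v|^2\rangle=O(1).$$

Condition on the norms $r=(|x|,|y|)/\sqrt N$ after the projection, and call the resulting partition function $Z_\rho(r)$. When the matrix norms are bounded, $N^{-1}\log Z_\rho(r)$ is uniformly Lipschitz in $r$, and large $r$ is negligible by the Gaussian tail. By concentration it suffices to show, for each fixed $r$, that $N^{-1}\mathbb E\log Z_\rho(r)$ is asymptotically independent of $\rho\in[-1,1]$. For $c=0$ there are no variables $x,y$, and the same statement gives the second assertion.

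*Step 2: the derivative.* Site permutations preserving $\xi$, together with $O(p)$, act transitively on the configurations $(u,v,x,y)$ and preserve the law of $X_\rho$. Every term in the $\rho$-derivative of the covariance contains a factor $u^1\cdot v^2$ or $v^1\cdot u^2$. Since $u\cdot v=0$, Gaussian integration by parts gives
$$\big|\partial_\rho\,N^{-1}\mathbb E\log Z_\rho(r)\big|\le C\,\mathbb E\langle|u^1\cdot v^2|/N\rangle.\tag{6}$$

Add $N^{1/3}\sum_j\epsilon_jh_j(u,v)$ to the exponent, with independent Gaussian processes $h_j$ of covariance $C_j$. Choose $\epsilon_j>0$ with $\sum_j\epsilon_j^2\sup|C_j|\le1$. The reflection $v\mapsto-v$ permutes the kernels, and we give equal weights to kernels that it exchanges. The perturbation changes $\mathbb E\log Z$ by $o(N)$ and leaves (6) valid.

*Step 3: the cross overlap vanishes.* Fix $\rho$ and $j$. Let $\psi(t)$ denote $\mathbb E\log Z$ as a function of the coefficient $t$ of $h_j$. By Lemma 1 and transitivity, $\psi$ is concave in $t^2$. Therefore
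$$\mathbb E\big\langle(h_j-\langle h_j\rangle)^2\big\rangle=\psi''(t)\le\psi'(t)/t\le2\sup|C_j|.$$
Convexity of $\log Z$ in $t$ also gives, for $0<s<t$,
$$\mathbb E\big|\langle h_j\rangle-\mathbb E\langle h_j\rangle\big|\le\psi'(t+s)-\psi'(t-s)+C\sqrt N/s.$$
Take $t=N^{1/3}\epsilon_j$ and $s=N^{1/4}$. Then
$$\mathbb E\big\langle|h_j-\mathbb E\langle h_j\rangle|\big\rangle=O(N^{1/4})=o(t).$$
Integration by parts now yields (5) for every limiting array, with no averaging over the $\epsilon_j$.

In any such limit the off-diagonal entries of $R_{12}$ are functions of its trace. The symmetry $(v,y)\mapsto(-v,-y)$ preserves the law, fixes the trace and reverses the sign of these entries. They must therefore vanish. The right side of (6) tends to zero for each $\rho$, and bounded convergence finishes the proof. ∎

### 3.5. The gap

**Lemma 5.** *If $c>0$, $d(\nu_N)\ge d>0$ and $\beta\ge\beta_0$, then $\Phi(K,K')-\Phi(K,0)\ge\gamma$ for large $N$. The constant $\gamma>0$ depends only on $\mathcal S,\alpha,c,d,\beta_0$.*

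*Proof.* Under the Gibbs measure of $\Phi(K,0)$, the vector $v$ is uniform given $u$. Choose uniformly a matching into couples, as in Lemma 2. Given the matching, the orientations of the couples are independent fair signs. So the law of $v$ is a mixture of uniform measures on cubes $\{\sum_j\epsilon_jw_j:\epsilon_j=\pm1\}$. Each cube has at least $dN/2$ orthogonal vectors $w_j$, whose lengths are bounded below in terms of $\mathcal S$.

By Jensen's inequality it suffices to treat one cube, and we may drop $G'$. The vectors $z_j=\Xi'w_j$ are independent and Gaussian. The diagonal terms do not depend on the signs and have mean zero. Adding the signs one at a time gives
$$\mathbb E\log\mathbb E_\epsilon\exp\Big(\frac{2\beta}N\sum_{i<j}\epsilon_i\epsilon_j\,z_i\cdot z_j\Big)\ \ge\ \sum_j\mathbb E\Big\langle\log\cosh\Big(\frac{2\beta}N\,z_j\cdot\sum_{i<j}\epsilon_iz_i\Big)\Big\rangle_{j-1},$$
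where $\langle\cdot\rangle_{j-1}$ is the Gibbs measure of the first $j-1$ signs. All terms are non-negative.

Let $n=\min(dN/2,p/4)$ and $n/2<j\le n$. With probability tending to one, a $p\times(j-1)$ standard Gaussian matrix has least singular value at least $\sqrt p/4$. On this event $|\sum_{i<j}\epsilon_iz_i|\ge c_1N$ for all signs. Since $z_j$ is independent of the earlier vectors, the $j$-th term is at least $\frac12\mathbb E\log\cosh(c_2\beta z)$, with $z$ standard normal. The constants $c_1,c_2>0$ do not depend on $\beta$. Finally, $\beta^{-1}\log\cosh(\beta x)$ increases with $\beta$. ∎

*Proof of Theorem 1.* Part (a) follows from (3) and Lemma 4. Lemmas 2, 3 and 4 with $\delta=0$ give the first statement of (b).

For the second statement, note that $\kappa\mapsto\Phi(K,\kappa K')$ is convex and $1-\kappa\ge c\delta/2$. Lemma 5 then gives
$$\Phi(K,\kappa K')\le\Phi(K,K')-c\delta\gamma/2.$$
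Take $\delta=\min(1,\gamma/4\alpha)$. Lemmas 2, 3 and 4 yield
$$\Phi(K,-K)\le\Phi(K,K)-c\delta\gamma/4+o(1).\qquad∎$$

## 4. Retrieval properties

The macrostate $\mathcal M(\sigma)$ of a single configuration is the list of counts of $(\xi_i,\sigma_i)$. It determines the overlap with the pattern and the activities on its active and silent sites. Both members of a reversible pair have the same $\mathcal M$.

First, we consider zero temperature.

**Corollary 1.** *Let $J_0\ge0$, and put $E(\mathcal M)=\min\{H_{\rm syn}(\sigma,\sigma):\mathcal M(\sigma)=\mathcal M\}$. With probability tending to one, all reversible pairs satisfy*
$$H_{\rm syn}(\sigma,\tau)\ge E(\mathcal M(\sigma))-o(N).$$
*If $c>0$ or $J_0>0$, then for each $d>0$ there is $\eta>0$ such that those differing on at least $dN$ sites satisfy $H_{\rm syn}(\sigma,\tau)\ge E(\mathcal M(\sigma))+\eta N$.*

*Proof.* We have
$$H_{\rm pair}(\sigma,\tau)=\tfrac12\big[H_{\rm syn}(\sigma,\sigma)+H_{\rm syn}(\tau,\tau)\big]+\tfrac12\alpha J_0|\sigma-\tau|^2.$$
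Theorem 1 holds along every sequence, and hence uniformly in $\nu$. There are polynomially many macrostates, so concentration and a union bound apply. ∎

The energy $H_{\rm syn}(\sigma,\sigma)$ is twice the sequential energy with gain $b-\alpha J_0/2$. Thus the lowest synchronous energy over reversible pairs, as a function of $\mathcal M$, is twice the sequential landscape at that gain, up to $o(N)$. This holds at every dilution, whatever the amount of replica symmetry breaking. It is the exact counterpart of the near agreement between Figs. 4 and 5 of [1].

For binary neurons without a condensed pattern, no restriction is needed.

**Corollary 2.** *For all $\alpha>0$ and $c\in[0,1]$, in probability and in mean,*
$$\max_{\sigma,\tau\in\{\pm1\}^N}\sigma^TK\tau=\max_{\sigma\in\{\pm1\}^N}\sigma^TK\sigma+o(N).$$

*Proof.* Take $\xi=0$ and $J_0=0$, and choose a maximizing pair uniformly at random. The law of $K$ is invariant under sign changes of the coordinates, so each member of the pair is uniform on the cube. Hence $\sum_i(\sigma_i-\tau_i)=O(\sqrt N)$ in probability. Changing that many entries of $\tau$ makes the pair reversible at a cost $o(N)$. Apply Corollary 1. ∎

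For $c=1$ this says that the $\ell_\infty\to\ell_1$ norm of a centered Wishart matrix is asymptotically attained at a Hopfield ground state.

Next, we turn to positive temperature.

**Corollary 3.** *Let $c=0$, $J_0=0$ and $\beta<\infty$, and let $\mathcal M_N$ be any sequence of macrostates. The synchronous free energy of all reversible pairs in $\mathcal M_N$ equals twice the sequential free energy of $\mathcal M_N$, up to $o(1)$.*

*Proof.* By Theorem 1(a) and concentration we may replace $H_{\rm syn}$ by $H_{\rm pair}$. It remains to show that imposing reversibility on two independent Gibbs samples costs only a factor $e^{o(N)}$.

Call a pair $\epsilon$-reversible if $|\nu(x,s,t)-\nu(x,t,s)|\le\epsilon N$ for all $x,s,t$. Any sufficiently long list of configurations contains such a pair, with a bound on the length independent of $N$. Otherwise Ramsey's theorem would give arbitrarily long lists $\sigma^1,\dots,\sigma^k$ in which the same count is in excess for all $i<j$. For the corresponding indicator vectors, scaled by $N^{-1/2}$, this reads
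$$e_i\cdot e_j'-e_j\cdot e_i'>\epsilon\qquad(i<j).$$
Then $\sum_{i\ne j}e_i\cdot e_j'/(j-i)$ would be at least of order $\epsilon k\log k$, whereas Hilbert's inequality bounds it by $\pi k$.

Two independent samples are therefore $\epsilon$-reversible with probability bounded below. Setting $\tau_i=\sigma_i$ on the $O(\epsilon N)$ excess sites makes the pair reversible and preserves $\mathcal M_N$. The cost in energy and entropy per neuron vanishes as $\epsilon\to0$. ∎

## 5. Dynamics: a retrieval phase with oscillating activity

We now let the dilution and the gain depend on the neuron. Take $\mathcal S=\{-1,0,1\}$, $J_0=0$ and extreme dilution, with connection probabilities proportional to $k_ik_j$. The Gaussian form (2) becomes
$$J_{ij}=\frac{k_ik_j}{aN}\,\xi_i\xi_j+\sqrt{\alpha k_ik_j}\;G_{ij}.\tag{7}$$
The neurons form three groups of fixed proportions. In each group $k_i$ and the gain $b_i$ are constant, and the pattern has activity $a$. The overlap is $m(\sigma)=\sum_i k_i\xi_i\sigma_i/\sum_i k_i\xi_i^2$.

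**Theorem 2.** *For each $0<\epsilon<1/2$ there are group proportions, weights $k_i>0$, gains $b_i\ge0$ and constants $a,\alpha,\beta_0,\eta>0$ such that the network* (7) *has the following properties for $\beta_0\le\beta<\infty$.*

*(a) The unrestricted free energies satisfy $\limsup\,(f_{\rm syn}-2f_{\rm seq})<0$.*

*(b) With probability tending to one, the stationary synchronous dynamics behaves as follows during $e^{\eta N}$ steps. The overlap keeps its sign and satisfies $|m|\ge1-\epsilon$. The fraction of active neurons in the first group is alternately at most $\epsilon$ and at least $1-\epsilon$.*

*Proof.* Let $w_0=\sqrt{2/\pi}$, and let $z$ be standard normal. For each $t>0$, Guerra's one-step bound at zero temperature [13] gives
$$\limsup\frac1{2N}\,\mathbb E\max_{\sigma\in\{\pm1\}^N}\sigma^TG\sigma\ \le\ P:=\frac1t\log\mathbb Ee^{t|z|}-\frac t4 .$$
As $t\to0$ we have $P=w_0+t(\frac14-\frac1\pi)+O(t^2)$. Fix $t$ such that $0<P<w_0$, and put $g=(w_0-P)/8$.

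*Step 1: the groups.* The constants $X$, $w$, $\delta$ will be chosen in this order, and $\theta=\sqrt{1+X}$. Energies and gains are measured in the unit $\sqrt{\alpha n/N}$.

| group | size | $k_i$ | gain |
|---|---|---|---|
| hubs | $\delta n$ | $X/\delta$ | $\lambda X/\delta$ |
| core | $n$ | $1$ | $0$ |
| leaves | $wn/\delta$ | $\delta^2$ | $\theta\delta$ |

Let $\ell(r)=\mathbb E(\sqrt r|z|-\theta)_+$. Its derivative is $e^{-\theta^2/2r}/\sqrt{2\pi r}$, so $\ell$ is increasing and strictly convex on $[1,1+X]$. Set
$$\omega(x)=w_0\sqrt x+w\,[\ell(1+x)-\ell(1)]-\lambda x,$$
and define $\lambda$ by $\omega(X)=P$. For $X\ge1$ it is positive.

In these units
$$-H_{\rm syn}/n=\mathcal E(\sigma,\tau)+\Lambda\,m(\sigma)m(\tau).$$
The term $\mathcal E$ contains the gains and the noise $\sqrt{k_ik_j}\,\tilde G_{ij}$, where $\tilde G=\sqrt{N/n}\,G$. It does not depend on $a$ or $\alpha$. The coefficient $\Lambda$ is proportional to $\alpha^{-1/2}$.

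*Step 2: reduction to the core.* Let $x_1/X$ and $x_2/X$ be the fractions of active hubs in $\sigma$ and $\tau$. The following estimates hold for all pairs simultaneously, with probability tending to one. Their constants depend on $X$ and $w$.

- The hub gains contribute $-\lambda(x_1+x_2)$.
- The hub–hub and leaf–leaf interactions are $O(\sqrt\delta)$. Indeed, the corresponding blocks of $\tilde G$ have norms at most $3\sqrt\delta$ and $3\sqrt{w/\delta}$.
- Fix the hub and core spins. Optimizing the leaves of $\sigma$ gives a contribution of mean at most $w\ell(1+x_2)$, with equality if the core of $\tau$ is fully active. This contribution is $O(\sqrt{\delta/n})$-Lipschitz in the Gaussian variables. A union bound over hub and core spins leaves an error $O(\sqrt\delta)$. The same holds with $\sigma$ and $\tau$ exchanged.
- Fix the hub spins. The remaining terms have maximum
$$\mathcal C=\frac1n\max_{\sigma,\tau\in\{\pm1\}^n}\big[\sigma^T\tilde G\tau+\sqrt{x_2}\,\mathbf z\cdot\sigma+\sqrt{x_1}\,\mathbf z'\cdot\tau\big].$$
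Here $\mathbf z,\mathbf z'$ are standard Gaussian vectors, possibly correlated, and independent of the core block of $\tilde G$. A union bound over the $9^{\delta n}$ hub configurations shows that $\mathcal C$ is within $O(\sqrt\delta)$ of its mean.

Let $\mathcal C_0=\mathbb E\mathcal C-w_0(\sqrt{x_1}+\sqrt{x_2})$. We have shown that
$$\mathcal E-2w\ell(1)\le\mathcal C_0+\omega(x_1)+\omega(x_2)+O(\sqrt\delta).\tag{8}$$

By Corollary 2, $\mathcal C_0\le2P+o(1)$. If $x_1,x_2\ge X/2$, there is a better bound. For $\sigma={\rm sign}\,\mathbf z$ and $\tau={\rm sign}\,\mathbf z'$ we have $\sigma^T\tilde G\tau=o(n)$. Flipping a fraction $r$ of either vector gains at most $6\sqrt r$ from the interaction, and loses at least $\sqrt{X/2}\,r^2-o(1)$ from the field. We can therefore fix $X$ so large that $\mathcal C_0\le g$ in this case.

*Step 3: pairs that do not alternate.* We can write
$$\omega(x)=w_0\sqrt x+\frac xX\big(P-w_0\sqrt X\big)-wD(x),$$
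where $D$ is the chord of $\ell(1+\cdot)$ over $[0,X]$ minus its graph. It is positive on $(0,X)$. Choose $\epsilon'\le\epsilon$ small and then $w$ large, so that

- $\omega\le g$ on $[0,\epsilon'X]$;
- $\omega\le P+g$ on $[(1-\epsilon')X,X]$;
- $\omega\le-P$ in between.

Call a pair *alternating* if one of $x_1,x_2$ lies in the first interval and the other in the second. For every other pair, (8) gives
$$\mathcal E-2w\ell(1)\le2P+3g+O(\sqrt\delta).$$

*Step 4: a better cycle.* Set all hubs to $1$ in $\sigma$ and to $0$ in $\tau$. On the core take $\tau={\rm sign}\,\mathbf z'$ and then $\sigma={\rm sign}(\tilde G\tau)$. Since $\tau$ is independent of the core block, these choices yield $w_0\sqrt X$ and $w_0$. With optimal leaves,
$$\mathcal E-2w\ell(1)\ge\omega(X)+w_0-O(\sqrt\delta)=2P+8g-O(\sqrt\delta).$$
Fix $\delta$ so small that every non-alternating pair has $\mathcal E\le\max\mathcal E-3g$.

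*Step 5: pattern and temperature.* Choose $a$ so small that resetting the pattern's active sites to $\xi_i$, in both configurations, changes $\mathcal E$ by at most $g$. This is possible because the operator norms are bounded. Then
$$\max(-H_{\rm syn}/n)\ge\Lambda+\max\mathcal E-g.$$
Any pair within $g$ of this maximum is therefore alternating and has $m(\sigma)m(\tau)\ge1-2g/\Lambda$. Choose $\alpha$ so small that $2g/\Lambda<\epsilon$.

A pair $(\sigma,\sigma)$ is not alternating, so $2\min H_{\rm seq}$ exceeds $\min H_{\rm syn}$ by an extensive amount. The entropy is at most $2N\log3$, and (a) follows for large $\beta$. For large $\beta$, the pairs further than $g$ from the maximum also have exponentially small Gibbs probability. A union bound over the steps of the stationary chain gives (b). ∎

The advantage of the cycle is essentially $w_0-P$. This is the amount by which replica symmetry breaking lowers the bound on the Sherrington–Kirkpatrick optimum from its replica-symmetric value $w_0$. In the cycle the core escapes its frustration: at one step it follows the hubs, and at the next it responds freely to its own previous state.

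## 6. Concluding remarks

In reversible macrostates, the comparison undertaken in [1] has an exact answer. At extreme dilution the two updating rules are thermodynamically equivalent. At any finite connectivity fraction, the oscillating part of the configuration sees the Hebb rule with the opposite sign, and this is strictly less favourable. For non-negative self-coupling the reversible zero-temperature landscapes are then those of the sequential network, up to a shift of the gain.

Theorem 2 shows that irreversible macrostates can dominate, even in the retrieval region and without self-coupling. Its construction needs dilution and gain that vary between neurons. We have not decided whether irreversible macrostates can dominate in the homogeneous three-state network.

## Appendix: Gaussian form of the couplings

Fix $0<c\le1$, $\beta<\infty$ and a sequence of macrostates. For the network (1) put $\Xi_{\mu i}=\xi_i^\mu/\sqrt a$ and
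$$m_\mu=\big((\Xi u)_\mu,(\Xi v)_\mu\big)/N\qquad(1\le\mu\le p).$$
Let $Z^\epsilon$ be the partition function of $H_{\rm syn}$ or $H_{\rm pair}$ with couplings (1), restricted to pairs with all $|m_\mu|\le\epsilon$. Let $f$ be the corresponding free energy of (2).

**Proposition.** *With probability tending to one, $|(\beta N)^{-1}\log Z^\epsilon+f|\le C\epsilon$, where $C$ does not depend on $\epsilon\in(0,1)$.*

*Proof.* First we treat the dilution. Let $\bar J_{ij}$ be the mean of $J^c_{ij}$ given the patterns. The differences $J^c_{ij}-\bar J_{ij}$ are conditionally independent, and their third absolute moments sum to $O(\sqrt N)$. Lindeberg's method replaces them by Gaussian variables of variance $(1-c)\bar J_{ij}^2/c$.

Let $D$ be the off-diagonal matrix of these variances minus $\alpha(1-c)/N$. Around a cycle of four distinct sites, the variables $\sqrt N\bar J_{ij}$ converge, with all moments, to independent Gaussians. Hence $\mathbb E\,{\rm tr}D^4\to0$. By Gaussian interpolation, passing to constant variance changes the conditional mean of $\log Z^\epsilon$ by $O(N\|D\|)=o(N)$. The conditional variances of $\log Z^\epsilon$ are $O(N)$, and diagonal entries are negligible. We may thus assume (2), with $\Xi$ still non-Gaussian.

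Up to a constant, the Hebbian term is $N\sum_\mu Q(m_\mu)$ with $Q(x,y)=x^2\pm y^2$. Choose a smooth function $U(m)=\epsilon^2U_1(m/\epsilon)$ such that

- $U=Q$ for $|m|\le\epsilon$;
- $U\le Q$ for $|m|\le2\epsilon$;
- $U=-4\epsilon^2$ for $|m|\ge2\epsilon$.

Let $\tilde Z$ be the unrestricted partition function with $U$ in place of $Q$. For either law of $\Xi$, with probability tending to one,
$$Z^\epsilon\le\tilde Z\le e^{o(N)}Z^{2\epsilon}.\tag{9}$$

The first inequality is clear. For the second, note that $\sum_\mu|m_\mu|^2\le C$, so the set $S$ of patterns with $|m_\mu|>2\epsilon$ has bounded size. Since $U<0$ on these patterns, $\tilde Z$ is at most the sum, over polynomially many $S$, of the restricted partition functions with $S$ deleted. By Hoeffding's and Markov's inequalities, each of the corresponding Gibbs measures gives mass at least $1/2$ to $\{\max_{\mu\in S}|m_\mu|\le N^{-1/4}\}$, except with probability $e^{-c'\sqrt N}$. Restoring $S$ therefore costs a factor $e^{o(N)}$.

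Next, interpolate between the two laws of $\Xi$. The third derivative of $\log\tilde Z$ in $\Xi_{\mu i}$ is bounded by
$$C\big(\epsilon\langle|m_\mu|^2\rangle+\epsilon/N+1/(\epsilon N^2)\big).$$
A bounded change of this entry alters the Gibbs weights by a bounded factor and $m_\mu$ by $O(1/N)$. Approximate integration by parts, summed over $\mu$ and $i$, shows that $\mathbb E\log\tilde Z$ changes by $O(\epsilon N)$. The Efron–Stein inequality, or the Poincaré inequality in the Gaussian case, gives variance $O(N)$.

Finally, for Gaussian $\Xi$ the vectors $\Xi u$ and $\Xi v$ are rotation invariant under the averaged Gibbs measure. Hence $\max_\mu|m_\mu|\to0$, and the restriction has no effect. Applying (9) with $\epsilon$ and with $\epsilon/2$ completes the proof. ∎
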